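# Idle Nodes and a Three-Quarters Law for Distributed Nonconvex Problems in the Partial Participation Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

The DASHA-PP method of Tyurin and Richtárik combines variance reduction, compression, and partial participation. It pays a factor $1/p_a$ in the number of rounds when each node is available with probability $p_a$. Its absent nodes do nothing, because they do not know the current iterate. We determine how far the rate can be improved if absent nodes keep computing at outdated points. The factor $1/p_a$ disappears from the leading $\varepsilon^{-3/2}$ term, and a new term proportional to $p_a^{-3/4}$ appears. We give a method with this rate and, for sufficiently many nodes, a lower bound for all randomized methods. The bounds agree up to universal constants without compression, and also with compression when $p_a$ is small.

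## 1 Introduction

In federated learning, only a small fraction $p_a$ of the nodes communicates with the server in a given round. Almost all of the computing power therefore belongs to absent nodes.

Variance-reduced methods seem unable to use this power. They estimate the change of the gradient between the two latest iterates, and an absent node knows neither. Tyurin and Richtárik (2023b, Section 5) identify this as the main obstacle to partial participation. Their method, DASHA-PP, freezes absent nodes, and they take a slowdown by $1/p_a$ as the benchmark.

We ask how much of this slowdown is caused by the missing connection itself. We keep their assumptions, and let an absent node compute stochastic gradients while it neither sends nor receives anything.

## 2 Optimization Problem

There are $n$ nodes and a server, and the task is
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathrm E_\xi f_i(x;\xi).$$
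A random point $\hat x$ is an *$\varepsilon$-solution* if $\mathrm E\|\nabla f(\hat x)\|^2\le\varepsilon$. The starting point is $y^0$.

**Assumption 1.** We have $f(y^0)-\inf f\le\Delta$. The function $f$ is $L$-smooth, and $f_i$ is $L_i$-smooth with $\frac1n\sum_iL_i^2\le\hat L^2$.

**Assumption 2.** The stochastic gradients are unbiased, have variance at most $\sigma^2$, and satisfy $\mathrm E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^2\le L_\sigma^2\|x-y\|^2$.

We take $\sigma>0$ and $0<L\le\hat L\le L_\sigma$. No similarity between the functions $f_i$ is assumed.

An *oracle call* draws a fresh $\xi$ and returns $\nabla f_i(\cdot;\xi)$ at two points. We write $D_i(x,y;r)$ for the average of $\nabla f_i(x;\xi)-\nabla f_i(y;\xi)$ over $r$ calls.

### 2.1 Unbiased Compressors

**Assumption 3.** The compressors satisfy $\mathrm E\,\mathcal C_i(x)=x$ and $\mathrm E\|\mathcal C_i(x)-x\|^2\le\omega\|x\|^2$, with fresh randomness at every use. We set $W:=\omega+1$.

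### 2.2 Partial Participation and Idle Computation

**Assumption 4.** In every round, each node participates with probability $p_a$, and each pair of nodes with probability $p_{aa}\le p_a^2$. The participating sets are independent across rounds and independent of all other randomness.

Fix integers $B\ge1$ and $0\le b\le B$. A *round* has three steps.

1. The participating nodes download any information from the server.
2. Each of them makes $B$ oracle calls and uploads three compressed vectors, some of which may be zero.
3. Every node makes $b$ *idle* oracle calls.

The server knows who participates. Before the first round, each node sends one uncompressed mini-batch gradient at $y^0$. DASHA-PP needs the same initialization, and we do not count it for either method. DASHA-PP fits this protocol with $b=0$. Our main case is $b=B$.

## 3 Motivation and Related Work

**1. Variance reduction with partial participation.** SPIDER (Fang et al., 2018) attains the oracle complexity $\varepsilon^{-3/2}$, which is optimal (Arjevani et al., 2023). DASHA (Tyurin and Richtárik, 2023a) attains it with compression. Under Assumptions 1–4 and $\sigma^2\ge n\varepsilon B$, DASHA-PP needs
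$$\mathcal O\left(\frac\Delta\varepsilon\left[L+\frac{\omega}{p_a\sqrt n}\Big(\hat L+\frac{L_\sigma}{\sqrt B}\Big)+\frac{\sigma}{p_a\sqrt\varepsilon\,n}\Big(\sqrt{1-\tfrac{p_{aa}}{p_a}}\,\frac{\hat L}{\sqrt B}+\frac{L_\sigma}B\Big)\right]+\frac{\sigma^2}{\sqrt{p_a}\,n\varepsilon B}\right)\tag{1}$$
rounds. This is the best published rate we know under these assumptions.

**2. Computation between communications.** Nodes work between contacts with the server in asynchronous federated methods (Avdiukhin and Kasiviswanathan, 2021; Nguyen et al., 2022). The protocol closest to ours is that of Zakerinia et al. (2022). These methods are variants of SGD, and their analyses restrict the heterogeneity.

Variance reduction has been studied with bounded delays (Jiang et al., 2026) and with unequal worker speeds (Tovmasyan et al., 2026). For SGD with connected workers, Tyurin et al. (2024) found a coupling of order $\sqrt\omega$ between noise and compression. The factor $\sqrt W$ in our rate is its counterpart.

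**3. Lower bounds.** We use the chain framework of Carmon et al. (2020) and Arjevani et al. (2023). Spreading a hidden direction over many samples, behind a radial map and a flat gate, is the idea of Peng et al. (2026). Alternating the links between two groups of nodes goes back to Arjevani and Shamir (2015). Compressors that randomly drop information were used in lower bounds by Huang et al. (2022).

## 4 Contributions

- We propose the method Idle-VR. With $b=B$, its leading term equals that of DASHA with *full* participation (Table 1).
- We prove a lower bound for all randomized methods and every participation law in Assumption 4. It shows that the term of order $p_a^{-3/4}$ is necessary.
- We introduce a gradient estimator built from delayed *second* differences along the trajectory. It uses about $\log(1/p_a)$ time scales without losing a logarithm, so the bounds can match up to constants.

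**Table 1.** Rounds in units of $\Delta/\varepsilon$, for $\omega=0$ and $\sigma^2\ge n\varepsilon B$, without additive start-up terms. The first three rows take $p_a\le1/2$.

| Result | Rounds |
|---|---|
| DASHA-PP | $L+\frac{\sigma\hat L}{p_a\sqrt{\varepsilon B}\,n}+\frac{\sigma L_\sigma}{p_a\sqrt\varepsilon\,nB}$ |
| Idle-VR, $b=B$ (new) | $L+\frac{\hat L}{p_a\sqrt n}+\frac{L_\sigma}{p_a^{3/4}\sqrt{nB}}+\frac{\sigma L_\sigma}{\sqrt\varepsilon\,nB}$ |
| Lower bound, $b=B$ (new) | the same as Idle-VR, under condition (5) |
| DASHA, full participation | $L+\frac{\sigma L_\sigma}{\sqrt\varepsilon\,nB}$ |

## 5 Algorithm Description and Main Challenges Towards Using Idle Nodes

We begin with the intuition for $b=B$ and $\omega=0$. Suppose that the server announces a new point and waits $h\le1/p_a$ rounds. Nodes that appear once return about $np_ah\cdot B$ samples. About $n(p_ah)^2$ nodes appear twice, and each returns about $Bh$ samples. Idle computation therefore takes over at $h=p_a^{-1/2}$. This is the hardest time scale, and it produces the exponent $3/4$.

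The nodes that appear twice are few and heterogeneous. A gradient difference over $h$ steps has size of order $h$, so averaging it over $n(p_ah)^2$ nodes gives the *same* variance at every scale. Adding the scales would cost a logarithm. We instead ask idle nodes for second differences, whose normalized squares are summable over all scales (Lemma 3).

**Notation.** Let $p=2^{-J}$ be the largest power of two not exceeding $p_a/16$. The server keeps each participant independently with probability $p/p_a$ and treats the others as absent. This preserves Assumption 4, with $p$ in place of $p_a$. Put
$$H:=1/p,\qquad\beta:=\max\{b,pB\}.$$
Let $h_0=2^{j_0}$ be the smallest power of two that is at least $\sqrt{B/(p\beta)}$. Then $4\le h_0\le H$.

Take a sequence $(a_t)_{t\in\mathbb Z}$ that is constant for $t\le0$. With $h=2^j$, define
$$\delta_r:=a_r-a_{r-1},\qquad s_{j,m}:=a_{mh}-2a_{(m-1)h}+a_{(m-2)h},\qquad m_j(t):=\lfloor t/h\rfloor-3 .$$
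Lemma 2 constructs bounded coefficients $\lambda,\mu$, independent of the sequence, such that for $0\le t\le H$
$$a_t=a_0+\sum_{t-5h_0<r\le t}\lambda_{t,r}\,\delta_r+\sum_{j=j_0}^{J-1}\ \sum_{m=m_j(t)-4}^{m_j(t)}\mu_{t,j,m}\,s_{j,m}.\tag{2}$$
Terms with $r\le0$ or $m\le0$ vanish and are omitted. We apply (2) to $a_t=\nabla f(x^t)$. The vector $s_{j,m}$ is first needed $3h$ rounds after its points become known, which leaves time to compute it offline.

For $j_0\le j<J$ and $m\ge1$, *job* $(j,m)$ at node $i$ is to compute
$$z_{i,j,m}:=D_i\big(x^{mh},x^{(m-1)h};\,bh/4\big)-D_i\big(x^{(m-1)h},x^{(m-2)h};\,bh/4\big).$$
It takes $h/2$ rounds of idle calls. *Block $m$ of level $j$* consists of the rounds in $[mh,(m+1)h)$.

Let $\chi_{i,j,m}$ indicate that node $i$ participates in blocks $m$ and $m+2$, but not in block $m+1$. Its mean is $q_j:=\phi_j^2(1-\phi_j)$, where $\phi_j:=1-(1-p)^h$. Let $I_i^t$ indicate participation in round $t$.

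**Algorithm 1: Idle-VR**

1. Let $G^0$ be the average of the initial mini-batch gradients, each of size $B_{\rm init}$.
2. For $k=0,\dots,K-1$:
   - If $k\ge1$, let $2^l$ be the largest power of two dividing $k$. Set $G^k=G^{k-2^l}+\mathrm{Sync}(y^k,y^{k-2^l},M_l)$.
   - Set $y^{k+1}=\mathrm{Epoch}(y^k,G^k)$.
3. Output a uniformly random one of the $KH$ iterates $x^t$, $0\le t<H$, from all epochs.

**Algorithm 2: $\mathrm{Epoch}(y,G)$**

Set $x^t=y$ for $t\le0$, and $g^0=G$. In round $t=1,\dots,H$:

1. The server sets $x^t=x^{t-1}-\gamma g^{t-1}$.
2. Each participating node uploads $\mathcal C_i(D_i(x^t,x^{t-1};B))$.
3. It also uploads $\mathcal C_i(z_{i,j,m})$ whenever, at level $j$, its previous participation was in block $m$ and $t$ is in block $m+2$.
4. It replaces its old jobs by the jobs $(j,\lfloor t/2^j\rfloor)$. It runs them with its idle calls, in increasing order of $j$.
5. The server obtains $g^t$ from (2) by replacing $a_0$, $\delta_r$, and $s_{j,m}$ with
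$$G,\qquad\hat\delta_r=\frac1{np}\sum_iI_i^r\,\mathcal C_i\big(D_i(x^r,x^{r-1};B)\big),\qquad\hat s_{j,m}=\frac1{nq_j}\sum_i\chi_{i,j,m}\,\mathcal C_i(z_{i,j,m}).$$

Return $x^H$.

This respects the protocol. In step 3, the gap between the two participations lies in $(h,3h)$. The jobs of levels up to $j$ take fewer than $h$ rounds, so the required job is finished. A given gap fits at most two levels, so a node uploads at most three vectors.

**Algorithm 3: $\mathrm{Sync}(x,y,M)$**

1. For $2MH$ rounds, nodes that have received $x,y$ work on $z_i=D_i(x,y;M\beta/p)$.
   - If $b\ge pB$, they use idle calls. A node is *ready* if it participated in the first $MH$ rounds.
   - If $b<pB$, they use online calls. A node is *ready* if it participated at least $M$ times.
2. Set $\hat z_i=0$. For $MH$ more rounds, each ready participant uploads $\mathcal C_i(z_i-\hat z_i)$, and $1/W$ times this message is added to $\hat z_i$.
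3. Return $\frac1{nq}\sum_i\hat z_i$, where $q=\mathrm P(\text{ready})\,\big(1-(1-p/W)^{MH}\big)$.

The outer recursion is a nested, tree-shaped estimator of the kind used by Zhou et al. (2018) and Asi et al. (2021). Repeated compression of a residual appears in Huang et al. (2022).

## 6 Theorems

Let $\bar b:=\max\{b,p_aB\}$, and define
$$\mathcal L:=L+\frac{W\hat L}{p_a\sqrt n}+\frac{\sqrt W\,L_\sigma}{\sqrt n\,(p_a^3B\bar b)^{1/4}}+\frac{\sigma L_\sigma}{\sqrt\varepsilon\,n\bar b},\qquad\mathcal L':=\frac{\sqrt{W\log^3W}\,L_\sigma}{\sqrt{np_a\bar b}}.\tag{3}$$

### 6.1 Upper Bound

**Theorem 1.** There are universal constants $C_0,C_1$ with the following property. Suppose that Assumptions 1–4 hold. Let $l_1\ge0$ be the smallest integer with $2^{l_1}\ge C_0p\sigma^2/(n\beta\varepsilon)$, and let $l_2=\lceil\log_2W\rceil$. Take
$$M_l=\left\lceil2^l\Big(2^{-|l-l_1|/2}+2^{-|l-l_2|/2}+\frac{\mathbf 1\{l\le l_2\}}{l_2+1}\Big)\right\rceil,\tag{4}$$
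$$B_{\rm init}=\Big\lceil\frac{C_0\sigma^2}{n\varepsilon}\Big\rceil,\qquad\gamma=\frac1{C_1(\mathcal L+\mathcal L')},\qquad K=\Big\lceil\frac{4\Delta}{\gamma\varepsilon H}\Big\rceil.$$
Then Idle-VR returns an $\varepsilon$-solution after $\mathcal O\big(\frac\Delta\varepsilon(\mathcal L+\mathcal L')+\frac1{p_a}\big)$ rounds.

A round uses at most $2n\bar b$ calls in expectation. The leading term of the total oracle complexity is thus still the optimal $\Delta\sigma L_\sigma/\varepsilon^{3/2}$. For $b=B$ and small $\varepsilon$, the method does this work in an $\mathcal O(p_a)$ fraction of the rounds in (1).

The term with $\sigma\hat L/\sqrt B$ in (1) has no counterpart in (3). So the loss at large batch sizes discussed by Tyurin and Richtárik (2023b) can also be avoided.

### 6.2 Lower Bound

Let $A_*:=\frac{nB}{W}\sqrt{p_aB/\bar b}$, and consider the regime
$$\frac{\hat L^2}{L^2}\le n,\qquad\frac{L_\sigma^2}{L^2}\le A_*\le\frac{\sigma^2}\varepsilon,\qquad\Delta\ge C\max\Big\{\frac{\sqrt n\,\varepsilon}{\hat L},\frac{\sigma\sqrt\varepsilon}{L_\sigma}\Big\}.\tag{5}$$
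These conditions say that $n$ is large enough and $\varepsilon$ is small enough. The inequality $A_*\le\sigma^2/\varepsilon$ follows from the hypothesis $\sigma^2\ge n\varepsilon B$ of (1).

**Theorem 2.** There are universal constants $c,C>0$ with the following property. Let $n\ge2$, let (5) hold, and fix any participation law satisfying Assumption 4. There are compressors satisfying Assumption 3 such that, for every randomized method that runs for
$$T\le c\,\frac{\Delta}{\varepsilon}\,\mathcal L$$
rounds, some problem satisfying Assumptions 1 and 2 has $\mathrm E\|\nabla f(\hat x)\|^2>\varepsilon$ at the server's output $\hat x$.

The dimension of the hard problem depends on the parameters. The method need not be zero-respecting. It may take local steps, use unlimited memory, and know all future participating sets.

### 6.3 The Three-Quarters Law

The ratio of $\mathcal L'$ to the third term of $\mathcal L$ is $(p_aB\log^6W/\bar b)^{1/4}$. Under (5), the additive term $1/p_a$ in Theorem 1 is dominated by the others. This gives the following result.

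**Corollary 1.** Let $n\ge2$ and $b=B$, let (5) hold, and suppose that $p_a\log^6(\omega+1)\le1$. The last condition always holds if $\omega=0$. Then the optimal number of rounds is
$$\Theta\left(\frac\Delta\varepsilon\left[L+\frac{(\omega+1)\hat L}{p_a\sqrt n}+\frac{\sqrt{\omega+1}\,L_\sigma}{p_a^{3/4}\sqrt{nB}}+\frac{\sigma L_\sigma}{\sqrt\varepsilon\,nB}\right]\right).$$

For $\omega=0$, the optimal order does not depend on $\sigma$ in the whole range $p_a^{1/2}\le\sigma^2/(n\varepsilon B)\le p_a^{-3/2}$.

For example, take $\omega=0$, $B=L=\hat L=1$, $L_\sigma=n^{1/3}$, and $p_a=n^{-2/3}$, with $\Delta$ as in (5). The optimum is $\Theta(n^{1/3}\Delta/\varepsilon)$ whenever $n^{2/3}\le\sigma^2/\varepsilon\le n^2$. At the upper end of this range, (1) gives $n\Delta/\varepsilon$.

For other values of $b$, $p_a$, and $\omega$ satisfying (5), the theorems differ by at most a factor $\mathcal O(1+\log^{3/2}W)$. We leave this gap open. As in (1), downloads are not charged. Idle-VR downloads $\mathcal O(\log(2/p_a))$ points per participation, whereas DASHA-PP downloads two.

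## A Auxiliary Facts

Below, $c$ and $C$ are positive universal constants that may change between occurrences. We write $\operatorname{Var}X:=\mathrm E\|X-\mathrm EX\|^2$. Assumption 2 gives
$$\operatorname{Var}D_i(x,y;r)\le\min\{4\sigma^2,\,L_\sigma^2\|x-y\|^2\}/r.\tag{6}$$
For $x^+=x-\gamma g$, the descent inequality of Li et al. (2021) states that
$$f(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^+-x\|^2+\frac\gamma2\|g-\nabla f(x)\|^2.\tag{7}$$

### A.1 Sampling Lemma

Part (i) below is a form of the sampling lemma of Tyurin and Richtárik (2023b). Part (ii) extends it to several rounds.

**Lemma 1.** (i) For fixed vectors $z_i$,
$$\mathrm E\Big\|\sum_i(I_i^r-p)z_i\Big\|^2\le2p(1-p)\sum_i\|z_i\|^2.$$
(ii) Let $\Phi_i$ be a square-integrable function of private randomness of node $i$ and of its participation in finitely many rounds. Suppose that the private randomness is independent across nodes and of the participation. Then $\operatorname{Var}\sum_i\Phi_i\le2\sum_i\operatorname{Var}\Phi_i$.

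*Proof.* (i) All pairs of indicators have the same covariance $-\kappa$. Here $0\le\kappa\le p(1-p)$, by Assumption 4 and Cauchy–Schwarz. The left side equals $(p(1-p)+\kappa)\sum_i\|z_i\|^2-\kappa\|\sum_iz_i\|^2$.

(ii) Reveal the private randomness first, and then the rounds in order. The first increments of the Doob martingales of the $\Phi_i$ are independent. The increment of $\Phi_i$ in round $r$ has the form $(I_i^r-p)z_i^r$ with $z_i^r$ predictable, and its variance is $p(1-p)\mathrm E\|z_i^r\|^2$. Apply (i) conditionally and sum over $r$. ∎

### A.2 Second Differences

**Lemma 2.** Identity (2) holds with $|\lambda_{t,r}|,|\mu_{t,j,m}|\le C$.

*Proof.* For $h=2^j$ and $m=m_j(t)$, define the linear extrapolation
$$P_j:=a_{mh}+(t/h-m)(a_{mh}-a_{(m-1)h}),\qquad 3\le t/h-m<4.$$
Since $m_J(t)<0$, we have $P_J=a_0$. Hence
$$a_t=a_0+(a_t-P_{j_0})+\sum_{j=j_0}^{J-1}(P_j-P_{j+1}).$$
The vector $a_t-P_{j_0}$ is a combination of the $\delta_r$ with $t-5h_0<r\le t$. Its coefficients have absolute value at most 4, and they define $\lambda$.

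Next, $2m_{j+1}(t)\in\{m-3,m-4\}$. So $P_j-P_{j+1}$ is a combination of the seven vectors $a_{(m-6)h},\dots,a_{mh}$ with bounded coefficients. It vanishes on affine sequences. The five second differences $s_{j,m-4},\dots,s_{j,m}$ form a fixed basis of the linear functionals of seven values with this property. The coordinates in this basis are therefore bounded, and they define $\mu$. ∎

The next lemma is a discrete version of the square-function estimates of Dorronsoro (1985) and Jones (1990).

**Lemma 3.** If only finitely many $\delta_r$ are nonzero, then
$$\sum_{j\ge0}\sum_{m\in\mathbb Z}2^{-j}\|s_{j,m}\|^2\le49\sum_r\|\delta_r\|^2.$$

*Proof.* Let $v_{j,m}$ be the average of $\delta_r$ over $(m-1)2^j<r\le m2^j$. Put
$$S_j^2:=2^j\sum_m\|v_{j,m}-v_{j,m-1}\|^2=\sum_m2^{-j}\|s_{j,m}\|^2,\qquad Q_j^2:=2^j\sum_m\|v_{j,m}-v_{j+1,\lceil m/2\rceil}\|^2.$$
Averaging over the intervals of length $2^j$ is an orthogonal projection, and the ranges of these projections are nested. Thus $\sum_jQ_j^2\le\sum_r\|\delta_r\|^2$.

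Insert the averages over the parent intervals between $v_{j,m}$ and $v_{j,m-1}$. The triangle inequality gives $S_j\le2Q_j+S_{j+1}/\sqrt2$. The sequence $(S_j)$ is square-summable, because $S_j^2\le4\cdot2^{-j}(\sum_r\|\delta_r\|)^2$. Taking $\ell_2$ norms over $j$ yields $\|S\|\le2\|Q\|/(1-2^{-1/2})\le7\|Q\|$. ∎

## B Proof of Theorem 1

We assign samples and compressor randomness in advance to every node, for every online step, job, and call of Sync. Some of this randomness is never used.

### B.1 Error Within an Epoch

**Lemma 4.** In one epoch, let $\mathcal D:=\sum_{t=1}^H\mathrm E\|x^t-x^{t-1}\|^2$. Then
$$\sum_{t=0}^{H-1}\mathrm E\big\|g^t-G-\big(\nabla f(x^t)-\nabla f(y)\big)\big\|^2\le CW\Big(\frac{\hat L^2}{np^2}+\frac{L_\sigma^2}{n\sqrt{p^3B\beta}}\Big)\mathcal D .$$

*Proof.* Throughout, $h=2^j$. Let $s_{i,j,m}$ be the second difference of $t\mapsto\nabla f_i(x^t)$, and put $U_{j,m}:=\frac1n\sum_i\mathrm E\|s_{i,j,m}\|^2$. Extend the trajectory by $x^t=x^H$ for $t>H$, and apply Lemma 3 to each node and each realization. This gives
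$$\sum_{j,m}U_{j,m}/h\le49\hat L^2\mathcal D.\tag{8}$$
For $j<J$ we have $ph/2\le\phi_j\le ph\le1/2$, so $q_j\ge p^2h^2/8$. Each job occurs in (2) for at most $5h$ values of $t$.

Write $\hat s_{j,m}-s_{j,m}=e_{j,m}+e'_{j,m}$, where
$$e_{j,m}=\frac1{nq_j}\sum_i(\chi_{i,j,m}-q_j)s_{i,j,m},\qquad e'_{j,m}=\frac1{nq_j}\sum_i\chi_{i,j,m}\big(\mathcal C_i(z_{i,j,m})-s_{i,j,m}\big).$$
By (2), the error splits into three parts. We bound the sum over $t$ of the second moment of each part.

*Step 1: online differences.* The vectors $\hat\delta_r-\delta_r$ are martingale differences. By Lemma 1(ii) and (6),
$$\mathrm E\|\hat\delta_r-\delta_r\|^2\le\frac{2W}{np}\Big(\hat L^2+\frac{L_\sigma^2}B\Big)\mathrm E\|x^r-x^{r-1}\|^2.$$
Each is used at most $5h_0$ times. Their contribution is at most $\frac{CWh_0}{np}(\hat L^2+L_\sigma^2/B)\mathcal D$. This has the required size, since $h_0\le1/p$ and $h_0\le2\sqrt{B/(p\beta)}$.

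If $j_0=J$, there are no jobs and the proof is complete. Otherwise $\beta=b$.

*Step 2: noise and compression in the jobs.* The randomness assigned to job $(j,m)$ does not affect $x^r$ for $r\le(m+3)h$. Given two jobs, choose one whose deadline $(m+3)h$ is not earlier than that of the other. Condition on all randomness except that assigned to the chosen job. Its vector $e'$ then has mean zero, while the other vector is fixed. Hence the $e'_{j,m}$ are pairwise orthogonal in $L^2$.

By Assumption 3, (6), and Cauchy–Schwarz,
$$\mathrm E\|e'_{j,m}\|^2\le\frac8{np^2h^2}\Big(\omega U_{j,m}+\frac{4WL_\sigma^2}b\sum_{(m-2)h<r\le mh}\mathrm E\|x^r-x^{r-1}\|^2\Big).$$
Multiply by $Ch$, sum over the jobs, and use (8). The contribution is at most
$$\frac C{np^2}\Big(\omega\hat L^2+\frac{WL_\sigma^2}{bh_0}\Big)\mathcal D.$$
This has the required size, since $h_0\ge\sqrt{B/(pb)}$.

*Step 3: sampling of the nodes in the jobs.* The vectors $e_{j,m}$ share participation randomness, so we decompose them by rounds. Let $\mathcal F_r$ be generated by all samples, all compressor randomness, and the participation up to round $r$. The vector $s_{i,j,m}$ is $\mathcal F_{mh-1}$-measurable. The Doob decomposition of $\chi_{i,j,m}$ gives
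$$e_{j,m}=\sum_{r=mh}^{(m+3)h-1}\zeta_{j,m,r},\qquad\zeta_{j,m,r}=\frac1{nq_j}\sum_i(I_i^r-p)\,d_i^r\,s_{i,j,m}.$$
Here $d_i^r$ is the change in the conditional mean of $\chi_{i,j,m}$ when $I_i^r$ changes from 0 to 1. It depends only on participation in the rounds $[mh,r)$, so it is independent of $s_{i,j,m}$.

In blocks $m$ and $m+1$, both conditional means lie in $[0,\phi_j]$. In block $m+2$, $|d_i^r|$ is at most the indicator of participation in block $m$. In all cases $\mathrm E(d_i^r)^2\le\phi_j\le ph$. Lemma 1(i) yields
$$\mathrm E\|\zeta_{j,m,r}\|^2\le\frac{128\,U_{j,m}}{np^2h^3}.\tag{9}$$

Fix $t$ and put $Y_{j,r}:=\sum_m\mu_{t,j,m}\zeta_{j,m,r}$. This sum has at most five terms, and it vanishes unless $1\le t-r<8h$. Cauchy–Schwarz with weights $h^{1/2}$ gives
$$\Big\|\sum_jY_{j,r}\Big\|^2\le\frac C{\sqrt{t-r}}\sum_jh^{1/2}\|Y_{j,r}\|^2.$$
Different rounds are orthogonal, and $\sum_{1\le t-r<8h}(t-r)^{-1/2}\le C\sqrt h$. With (9), we obtain
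$$\mathrm E\Big\|\sum_{j,m}\mu_{t,j,m}e_{j,m}\Big\|^2\le C\sum_j\ \sum_{m=m_j(t)-4}^{m_j(t)}\frac{U_{j,m}}{np^2h^2}.$$
Summing over $t$ and using (8) gives $C\hat L^2\mathcal D/(np^2)$. ∎

### B.2 Error Between Epochs

**Lemma 5.** $\mathrm{Sync}(x,y,M)$ is an unbiased estimate of $\nabla f(x)-\nabla f(y)$. Its variance is at most
$$\frac Cn\left[\min\Big\{\frac WM,\frac{W^6}{M^6}\Big\}\hat L^2\|x-y\|^2+\frac p\beta\Big(\frac1M+\frac W{M^2}\Big)\min\{\sigma^2,L_\sigma^2\|x-y\|^2\}\right].$$

*Proof.* A node fails to be ready with probability at most $e^{-M/4}$. For $b\ge pB$ this is immediate. For $b<pB$ it is the Chernoff bound for a binomial variable with mean $2M$. Therefore
$$\frac1q\le C\Big(1+\frac WM\Big),\qquad1-q\le2e^{-M/(4W)},\qquad\frac{1-q}q\le C\min\Big\{\frac WM,\frac{W^6}{M^6}\Big\}.$$

Condition on $z_i$, and let node $i$ be ready. Each round of step 2 multiplies the mean of $z_i-\hat z_i$ by $1-p/W$. It multiplies the second moment by at most the same factor. Averaging over readiness gives
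$$\mathrm E[\hat z_i\mid z_i]=qz_i,\qquad\mathrm E\big[\|z_i-\hat z_i\|^2\mid z_i\big]\le(1-q)\|z_i\|^2.$$
The conditional variance of $\hat z_i$ is thus at most $q(1-q)\|z_i\|^2$, and
$$\operatorname{Var}\hat z_i\le q(1-q)\|\mathrm Ez_i\|^2+q\operatorname{Var}z_i.$$
Now apply Lemma 1(ii) and (6). ∎

From now on, $\mathcal D$ is the sum of $\mathrm E\|x^t-x^{t-1}\|^2$ over all $KH$ steps.

**Lemma 6.** The quantity $H\sum_{k<K}\mathrm E\|G^k-\nabla f(y^k)\|^2$ is at most
$$C\left[\frac{W^2\hat L^2}{np^2}+\frac{L_\sigma^2}{np\beta}\big(2^{l_1}+W(l_2+1)^3\big)\right]\mathcal D+CKH\left[\frac{\sigma^2}{nB_{\rm init}}+\frac{p\sigma^2}{n\beta2^{l_1}}\right].$$

*Proof.* The initial error has second moment at most $\sigma^2/(nB_{\rm init})$. The errors of successive calls of Sync are martingale differences, so their second moments add.

A call of level $l$ made at index $k'$ enters $G^k$ only for $k'\le k<k'+2^l$. There are at most $K/2^l$ calls of level $l$. They span disjoint parts of the trajectory, so their expected squared displacements sum to at most $2^lH\mathcal D$.

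Consequently, in the bound of Lemma 5 at level $l$, a coefficient of $\|x-y\|^2$ is multiplied by at most $4^lH^2\mathcal D$. A term containing $\sigma^2$ is multiplied by at most $KH$.

For $l_*\in\{l_1,l_2\}$, formula (4) gives $M_l\ge2^{(3l-l_*)/2}$ when $l\le l_*$, and $M_l\ge2^{(l+l_*)/2}$ when $l>l_*$. Hence
$$\sum_{l\le l_*}\frac{4^l}{M_l}\le C2^{l_*},\qquad\sum_{l>l_*}\frac1{M_l}\le C2^{-l_*}.\tag{10}$$
We treat the terms of Lemma 5 in turn.

- *The term with $\hat L$.* Use $W/M_l$ for $l\le l_2$, and $(W/M_l)^6\le8^{-(l-l_2)}$ for $l>l_2$. After multiplication by $4^l$, the sum is at most $CW^2$.
- *The term $W/M_l^2$.* For $l\le l_2$, use the bound with $L_\sigma$ and $M_l\ge2^l/(l_2+1)$. This gives $W(l_2+1)^3$. For $l>l_2$, we have $W/M_l^2\le1/M_l$, which is covered next.
- *The term $1/M_l$.* Use the bound with $L_\sigma$ for $l\le l_1$ and the bound with $\sigma$ for $l>l_1$. Then apply (10). ∎

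### B.3 Completing the Proof

We have $\beta\ge pB$, $p>p_a/32$, and $2^{l_1}\le1+2C_0p\sigma^2/(n\beta\varepsilon)$. For a sufficiently large $C_0$, Lemmas 4 and 6 give
$$\sum\mathrm E\|g^t-\nabla f(x^t)\|^2\le C(\mathcal L+\mathcal L')^2\,\mathcal D+\frac{KH\varepsilon}2,$$
where the sum is over all $KH$ steps.

Sum (7) over these steps. For a sufficiently large $C_1$, the total coefficient of $\mathcal D$ is nonpositive. Thus
$$\mathrm E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\gamma KH}+\frac\varepsilon2\le\varepsilon.$$
The number of rounds is at most $KH\big(1+3\sum_l2^{-l}M_l\big)\le CKH$, and $KH\le4\Delta/(\gamma\varepsilon)+H$. ∎

## C Proof of Theorem 2

### C.1 The Hard Function

Let $x=(x_1,\dots,x_N)$ with $x_k\in\mathbb R^D$, and let $y^0=0$. Put $\rho(z):=z/\sqrt{1+\|z\|^2}$. This map has norm at most 1. Its first and second derivatives have norms at most 1 and 6.

Fix two smooth nondecreasing functions on $\mathbb R$:

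- $\alpha$ equals $0$ on $(-\infty,1/8]$ and $\pi/2$ on $[1/4,\infty)$. We set $\psi:=\sin^2\alpha$.
- $\Psi$ equals $0$ on $(-\infty,1/16]$ and satisfies $\Psi'\ge1+4\max\psi'$ on $[1/8,1/4]$.

For vectors $u_k,v_k\in\mathbb R^D$, define
$$t_k:=\langle u_k,\rho(x_k)\rangle,\qquad w_k:=(1-\psi(t_k))\prod_{j<k}\psi(t_j),$$
$$F(x;v):=\frac14\|x\|^2-\sum_{k=1}^N\Psi(t_k)-\sum_{k=1}^Nw_k\langle v_k,\rho(x_k)\rangle.$$
The function $F$ is affine in $v$. Let $F^\lambda$ be obtained from $F$ by setting $t_k=0$ for $k>\lambda$. It depends only on the $u_k$ with $k\le\lambda$ and the $v_k$ with $k\le\lambda+1$. If $t_k<1/16$ at $x$ for all $k>\lambda$, then $F=F^\lambda$ near $x$.

**Lemma 7.** Suppose that $7/8\le\|u_k\|^2\le4$ for all $k$, and let $V=\max_k\|v_k\|$.

1. $F(\cdot;v)$ is $C(1+V)$-smooth, and $\|\nabla F(x;v)-\nabla F(x;0)\|\le CV$.
2. $F(0;u)-\inf F(\cdot;u)\le CN$.
3. If $t_N<1/4$, then $\|\nabla F(x;u)\|\ge1/24$.

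*Proof.* (1) Let dots denote derivatives in a unit direction $(h_1,\dots,h_N)$. For $\alpha_k=\alpha(t_k)$, we have $|\dot\alpha_k|\le C\|h_k\|$ and $|\ddot\alpha_k|\le C\|h_k\|^2$.

Consider the unit vector $\varphi=\bigotimes_k(\cos\alpha_k,\sin\alpha_k)$. Its first partial derivatives in the angles are orthonormal, and so are its distinct mixed second derivatives. Each pure second derivative equals $-\varphi$. Hence
$$\|\dot\varphi\|^2=\sum_k\dot\alpha_k^2\le C,\qquad\|\ddot\varphi\|\le\sum_k|\ddot\alpha_k|+3\sum_k\dot\alpha_k^2\le C.$$
The numbers $w_k$ are sums of squared coordinates of $\varphi$ over disjoint index sets. Therefore
$$\sum_kw_k\le1,\qquad\sum_k|\dot w_k|\le2\|\dot\varphi\|,\qquad\sum_k|\ddot w_k|\le2\|\dot\varphi\|^2+2\|\ddot\varphi\|.$$
By the product rule, the last sum in $F$ has first and second derivatives bounded by $CV$. The rest of $F$ is block-separable, with a bounded Hessian in each block.

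(2) We have $F(0;u)=0$ and $F(x;u)\ge-N\Psi(2)-2$.

(3) Let $k$ be the first index with $t:=t_k<1/4$. As a function of $t$, the expression $\sum_j\Psi(t_j)+\sum_jw_jt_j$ equals
$$\Psi(t)+(1-\psi(t))\,t+\psi(t)\,a+\text{const},\qquad|a|\le2.$$
By the choice of $\Psi$, its derivative $\kappa$ is at least 1.

Put $z=\rho(x_k)$ and $r=\sqrt{1+\|x_k\|^2}$, so that $\|z\|^2=1-r^{-2}$. Then $\nabla_{x_k}F=\frac r2z-\frac\kappa r(u_k-tz)$, and
$$\langle\nabla_{x_k}F,\,z-u_k\rangle=\frac r2\big(\|z\|^2-t\big)+\frac\kappa r\Big(\|u_k\|^2-t^2-\frac t{r^2}\Big).$$
If $|t|\le1/4$, the last bracket is at least $1/2$, so the sum is at least $r(1-t)/2\ge3/8$. If $t<-1/4$, the last bracket is nonnegative and the first term is at least $1/8$. Finally, $\|z-u_k\|\le3$. ∎

### C.2 Two Families of Problems

Fix an integer $A\ge1$. Draw independent vectors $Z_{k,a}\sim\mathcal N(0,I/D)$ for $k\le N$ and $a\le A$, and set $u_k=A^{-1/2}\sum_aZ_{k,a}$.

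Choose two disjoint groups of $n'=\lfloor n/2\rfloor$ nodes. One group *owns* the odd links $k$, and the other owns the even links. A call at node $i$ with *index* $a$ evaluates $F(\cdot;v)$ with
$$v_k=\frac n{n'}\sqrt A\,Z_{k,a}\,\mathbf 1\{i\text{ owns }k\}.$$

- In the *stochastic family*, each call draws $a$ uniformly from $\{1,\dots,A\}$.
- In the *heterogeneous family*, $A=n'$ and $a$ is the rank of the node in its group. There is no noise.

In both families, the average objective is $F(\cdot;u)$.

Call $Z$ *regular* if all $\|Z_{k,a}\|\le2$ and all $\|u_k\|^2\in[7/8,4]$. For large $D$, this has probability at least $15/16$. For regular $Z$, Lemma 7 shows that the objective is $C$-smooth and each sample function is $C\sqrt A$-smooth. In the stochastic family, each local objective is also $C$-smooth. Its gradient variance is at most $CA$, and is zero if $A=1$.

The compressor returns $Wx$ with probability $1/W$, and $0$ otherwise. It satisfies Assumption 3. A node *delivers* in a round if it participates and at least one of its three messages survives. This has probability $q\le3p_a/W$.

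### C.3 Information Available to a Method

We may assume that the method makes all allowed calls. The *schedule* consists of the participating sets, the compressor coins, and the indices of all calls. It is independent of $Z$.

The schedule determines which calls can influence which. The *past* of a call consists of the earlier calls of the same node and the server's past at the node's last download. When a node delivers, all its calls so far join the server's past. We treat the output as one more query, whose past is the server's final past.

Every query is called *1-informed*. For $2\le k\le N$, define recursively:

- A *$k$-probe* is a $(k-1)$-informed call at a node that owns $k$.
- A query, or the server, is *$k$-informed* if the $k$-probes in its past have more than $\eta A$ distinct indices, where $\eta=2^{-12}$.

Pasts are transitive. Hence a $k$-informed query is $(k-1)$-informed, and any query with it in its past is $k$-informed. The *level* of a query is the largest $k$ for which it is $k$-informed. Levels depend only on the schedule.

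**Lemma 8.** Fix $T$. For large enough $D$, the following holds with probability at least $15/16$. At every point of every query in the first $T$ rounds, $t_k<1/16$ for all $k$ above the level of the query.

*Proof.* Condition on the schedule and on the random seed of the method. Reveal all $Z_{1,a}$ to everyone. This covers the initialization, because $F=F^0$ near the origin.

Consider a modified run in which a call of level $\lambda$ is answered using $F^\lambda$. Take a query of level less than $k$. All calls in its past also have level less than $k$. Its points therefore depend on $(Z_{k,a})_a$ only through the indices of the $k$-probes in its past. These form a fixed set of size at most $\eta A$.

Write $u_k=u'+u''$, where $u'$ collects the terms with these indices. Except with probability $e^{-cD}$, we have $\|u'\|\le2\sqrt\eta=1/32$. The vector $u''$ is independent of the query point and is Gaussian with covariance at most $I/D$. So $\langle u'',\rho(x_k)\rangle<1/32$, except with probability $e^{-cD}$.

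A union bound over the finitely many points and links proves the claim for the modified run. On this event, every modified answer equals the true answer. By induction over the calls, the two runs coincide. ∎

Let $T_k$ be the first round after which the server is $k$-informed. For $2\le k<N$ and $\tau>0$, let $X_k(\tau)$ be the number of distinct indices of $(k+1)$-probes in the server's past after round $T_k+\lfloor\tau\rfloor$. Set $X_k(\tau)=0$ if $T_k=\infty$.

**Lemma 9.** We have $X_k(\tau)=0$ for $\tau<1$. In the heterogeneous family, $\mathrm EX_k(\tau)\le nq\tau$. In the stochastic family,
$$\mathrm EX_k(\tau)\le\min\big\{2n\bar b\tau,\ \ nq\tau\,(B+Bp_a\tau+bp_a\tau^2)\big\}.$$

*Proof.* A node that owns $k+1$ makes no $k$-probes. All $k$-probes in its past therefore come through the server. It can make a $(k+1)$-probe only after a download in a round later than $T_k$. This proves the first claim.

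The time $T_k$ is a stopping time, so we may condition on it and count over the next $\lfloor\tau\rfloor$ rounds. In the heterogeneous family, each distinct index needs a delivery by a different node. This gives $nq\tau$.

In the stochastic family, the expected number of all calls in these rounds is at most $n\tau(p_aB+b)\le2n\bar b\tau$. For the other bound, fix a node and one of these rounds.

- Its $B$ online calls count only if it delivers in this round, or participates in this round and delivers later. This has probability at most $q+p_aq\tau$.
- Its $b$ idle calls count only if it has participated since $T_k$ and delivers in a later round. These events involve disjoint rounds, so this has probability at most $(p_a\tau)(q\tau)$.

Sum over the nodes and rounds. ∎

### C.4 Completing the Proof

For $\ell>0$, put $R=48\sqrt\varepsilon/\ell$ and replace each function $F$ by $\ell R^2F(x/R)$. Smoothness constants are multiplied by $\ell$, and gradients by $48\sqrt\varepsilon$. Take $N=\lfloor c\Delta\ell/\varepsilon\rfloor$. For regular $Z$, Lemma 7 shows that the initial gap is at most $\Delta$, and that $\|\nabla f\|^2\ge4\varepsilon$ wherever $t_N<1/4$.

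For $1\le a\le\sigma^2/\varepsilon$, let $[a]:=\max\{1,\lfloor ca\rfloor\}$. This is of order $a$. For small $c$, the scaled stochastic family with $A=[a]$ has variance at most $\sigma^2$. We use four choices of parameters.

| Family | $A$ | $\ell$ | $\tau$ |
|---|---|---|---|
| stochastic | $1$ | $cL$ | $1/2$ |
| heterogeneous | $n'$ | $c\hat L/\sqrt n$ | $cW/p_a$ |
| stochastic | $[A_*]$ | $cL_\sigma/\sqrt{A_*}$ | $c\sqrt{B/(p_a\bar b)}$ |
| stochastic | $[\sigma^2/\varepsilon]$ | $cL_\sigma\sqrt\varepsilon/\sigma$ | $c\sigma^2/(\varepsilon n\bar b)$ |

By (5) and Section C.2, each row satisfies Assumptions 1 and 2 for regular $Z$. The last condition in (5) ensures $N\ge4$.

Choose the constants in the last column small enough. Lemma 9 then gives $\mathrm EX_k(\tau)\le\eta A/16$ in every row. This is immediate in rows 1, 2, and 4. In row 3, we have $p_a\tau\le1$ and $bp_a\tau^2\le B$, so
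$$\mathrm EX_k(\tau)\le3nqB\tau\le\frac{9np_aB\tau}W=9cA_*.$$

By Markov's inequality, $X_k(\tau)>\eta A$ with probability at most $1/16$. Otherwise $T_{k+1}\ge T_k+\tau$. A second application of Markov's inequality shows that, with probability at least $7/8$, the latter holds for at least half of the indices $k=2,\dots,N-1$. In that case $T_N\ge(N-2)\tau/2\ge N\tau/4$.

Let $T<N\tau/4$. With probability at least $3/4$, three events hold together: $Z$ is regular, the conclusion of Lemma 8 holds, and $T_N>T$. Then the output has level less than $N$, so $t_N<1/16$ and $\|\nabla f(\hat x)\|^2\ge4\varepsilon$. Averaging over $Z$, some fixed regular $Z$ gives $\mathrm E\|\nabla f(\hat x)\|^2\ge3\varepsilon$.

Each row thus yields a lower bound of $c\Delta\ell\tau/\varepsilon$ rounds. Up to constants, the four products $\ell\tau$ are
$$L,\qquad\frac{W\hat L}{p_a\sqrt n},\qquad\frac{\sqrt W\,L_\sigma}{\sqrt n\,(p_a^3B\bar b)^{1/4}},\qquad\frac{\sigma L_\sigma}{\sqrt\varepsilon\,n\bar b}.$$
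The largest of them is at least $\mathcal L/4$. ∎
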